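# HOW FAR AHEAD CAN THE COVERAGE OF A CONVEX HULL BE PREDICTED FROM A UNIFORM SAMPLE?

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ points are drawn uniformly from an unknown convex body in $\mathbb R^d$, with $d\ge2$ fixed, and let $\nu_n$ be the expected number of vertices of their convex hull. We ask for which $m\ge n$ these points can predict the fraction of the body missed by the hull of $m$ points. It is shown that, for large $n$, every fixed relative accuracy is attainable up to $m=n\nu_n^{\delta}$, where $\delta>0$ depends only on the accuracy and on $d$. No regularity of the boundary is needed. A matching lower bound shows that uniformly consistent prediction, over the bodies with a given order of $\nu_n$, is possible if and only if $\log(m/n)=o(\log\nu_n)$. When $\nu_n$ grows like a power of $n$ the range is thus $m=n^{1+o(1)}$, in contrast with the $n\log n$ limit of the species problem. Finally, within a corresponding range, we predict the number of observations needed to reach a given coverage.

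## 1. Introduction.

The problem of predicting what a larger sample would reveal is classical in the study of species. Good (1953) estimated the probability that the next observation belongs to a new species. Good and Toulmin (1956) predicted the number of new species in a second sample as large as the first, and Efron and Thisted (1976) proposed a way of going further. The limit of such extrapolation is now known. Without assumptions on the species probabilities, $n$ observations predict the number of new species per further draw, to a fixed small error, up to a sample size of order $n\log n$ and no further [Orlitsky, Suresh and Wu (2016); see also Valiant and Valiant (2016) and Eriksson (2026)].

Lo (1992) observed that Good's estimator has a counterpart for convex hulls, in which vertices play the part of species seen once. Let $X_1,X_2,\dots$ be independent and uniform on a convex body $V\subset\mathbb R^d$. Writing $|\cdot|$ for volume, put
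$$V_m=\operatorname{conv}\{X_1,\dots,X_m\},\qquad D_m=1-|V_m|/|V|.$$
Lo's estimator of $D_n$ is the number of vertices of $V_n$ divided by $n$. This estimator and the associated estimators of $|V|$ have been developed by Baldin and Reiß (2016), Last and Molchanov (2022) and Chatterjee, Diaconis and Holmes (2025).

These works concern the sample in hand. Our purpose is to find out for which $m$ the sample $X_1,\dots,X_n$ can predict $D_m$. We have not found this question in the literature. For a fixed body of positive affine surface area, $ED_m$ eventually follows a power law [Schütt (1994)]. That law does not hold uniformly, and for most convex bodies, in the sense of category, $ED_m$ oscillates between very different orders [Bárány and Larman (1988)].

The answer is governed by $\nu_n=\nu_n(V)$, the expected number of vertices of $V_n$. In fixed dimension $d\ge2$, each fixed relative accuracy can be reached while $m/n$ is a small power of $\nu_n$. No fixed power allows the error to vanish uniformly. When $\nu_n$ is a power of $n$, a convex hull can therefore be extrapolated much further than a list of species.

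As in the species problem, we approximate the target by a polynomial which can be estimated without bias, a method going back to Lepski, Nemirovski and Spokoiny (1999). What is new is the way convexity enters. The target is written as an integral over all volume-preserving affine frames. In each frame a fixed grid is laid down, and the integrand is replaced by a multilinear polynomial in the proportions of the cells covered by $V$. By convexity, this polynomial vanishes *exactly* unless the frame fits the boundary of $V$. Approximation errors therefore do not accumulate over irrelevant frames, and the degree need not grow with $m/n$.

Section 2 states the results. Section 3 studies the missed volume, and Section 4 constructs the predictor. Section 5 proves the lower bound. Lo also asked, in his missile problem, how many further shots would be needed to reach a given coverage. Section 6 treats that question for convex hulls.

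## 2. A prediction problem for convex hulls.

Throughout, $d\ge2$ is fixed. A *predictor* is a possibly randomized function of $X_1,\dots,X_n$. It may depend on $m$ but not on $V$.

Efron's (1965) identity reads $\nu_n=nED_{n-1}$. Combined with the bounds in Bárány and Larman (1988), it gives
$$c(\log n)^{d-1}\le\nu_n(V)\le Cn^{(d-1)/(d+1)},\qquad \nu_n(\text{box})\le C(\log n)^{d-1},\tag{2.1}$$
for all convex bodies $V$ and $n\ge2$. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $d$, and $\asymp$ means equality up to such constants.

**THEOREM 2.1.** *For every $\varepsilon>0$ there are $\delta>0$, $n_0$ and predictors $\hat D_{n,m}$ such that*
$$P\{|\hat D_{n,m}/D_m-1|>\varepsilon\}\le\varepsilon\tag{2.2}$$
*for every convex body $V\subset\mathbb R^d$, every $n\ge n_0$ and every $m$ with $n\le m\le n\,\nu_n(V)^\delta$.*

The converse holds for every order of $\nu_n$ allowed by (2.1). For a sufficiently large constant $C_0=C_0(d)$, let
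$$\mathcal V_n(\kappa)=\{V:\ \kappa/C_0\le\nu_n(V)\le C_0\kappa\},\qquad (\log n)^{d-1}\le\kappa\le n^{(d-1)/(d+1)}.\tag{2.3}$$

**THEOREM 2.2.** *For every $\delta>0$ there are $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$, $\kappa$ is as in (2.3) and $m\ge n\kappa^\delta$, then every predictor violates (2.2) for some $V\in\mathcal V_n(\kappa)$.*

Call prediction *consistent* over a class if some predictors satisfy $\hat D_{n,m}/D_m\to1$ in probability, uniformly over the class. Letting $\varepsilon$ tend slowly to zero in Theorem 2.1, and applying Theorem 2.2 along subsequences, we obtain the following.

**COROLLARY 2.1.** *Let $m=m_n\ge n$. Consistent prediction is possible*

(i) *over $\mathcal V_n(\kappa_n)$, with $\kappa_n$ as in (2.3), if and only if $\log(m/n)=o(\log\kappa_n)$;*

(ii) *over $\{V:\nu_n(V)\ge n^\gamma\}$, where $0<\gamma<(d-1)/(d+1)$, if and only if $m=n^{1+o(1)}$;*

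(iii) *over all convex bodies if and only if $m=n(\log n)^{o(1)}$.*

REMARK 1. Lo's estimator makes sense for any distribution, but extrapolation needs an assumption. Spread mass $1-1/n$ uniformly on a quarter of a circle, and put mass $1/n$ where the two end tangents meet. With probability near $e^{-1}$ this atom is absent from the first $n$ observations. Given those observations, $D_{2n}$ is then either $1$ or nearly $0$, each with probability bounded away from zero.

REMARK 2. We do not determine the best $\delta$ for a given $\varepsilon$, and no claim of computational efficiency is made for the predictor.

## 3. The missed volume.

Let $\mu(m)$ be the expected missed fraction of $V$ when the sample size is Poisson with mean $m$. It is invariant under affine maps of $V$. The following proposition allows us to estimate $\mu(m)$ in place of $D_m$.

**PROPOSITION 3.1.** *As $m\to\infty$, $D_m/\mu(m)\to1$ in probability, uniformly over convex bodies $V\subset\mathbb R^d$.*

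Much sharper results are known for smooth bodies and in the plane [Vu (2005), Pardon (2011)]. Our proof depends on four lemmas, which are needed again for the predictor.

### 3.1. Macbeath regions.

Let $\eta_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$, let $\eta=\eta_1$, and let $B$ be the closed unit ball. Assume $|V|\ge2^d$ and put
$$p_\lambda(x)=P\{x\notin\operatorname{conv}(\eta_\lambda\cap V)\},\qquad F_\lambda=\int_Vp_\lambda(x)\,dx,\qquad F=F(V)=F_1.$$
If $|V|=m$, then $F_\lambda=m\mu(\lambda m)$. For $x\in V$ define
$$M_x=(V-x)\cap(x-V),\qquad u(x)=|M_x|,\qquad w(s)=|\{x\in V:u(x)\le s\}|.$$
The set $x+M_x$ is the Macbeath region of $x$. By convexity,
$$M_{ax+(1-a)z}\supset aM_x+(1-a)M_z,\qquad 0\le a\le1.\tag{3.1}$$
Applying (3.1) to the points $z$ and $x-(z-x)/s$ shows that
$$z\in V,\quad z-x\in sM_x\quad\Longrightarrow\quad M_z\subset(1+s)M_x.\tag{3.2}$$
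For origin-symmetric convex bodies we also have
$$K\subset K'\quad\Longrightarrow\quad K'\subset C(|K'|/|K|)K.\tag{3.3}$$
Indeed, by John's theorem we may assume $B\subset K\subset\sqrt d\,B$, and then $y\in K'$ implies $|K'|\ge c\|y\|$.

Estimates of the following kind go back to Bárány and Larman (1988); see Pafis (2026) for recent refinements. We prove the forms we need.

**LEMMA 1.** (i) *$w(s)\le ds^{1/d}w(1)$ for $s\le1$, and $w(s)\le Cs^{2d}w(1)$ for $s\ge1$.*

(ii) *Every interior point $x$ lies in a half-space $H$ with $|V\cap H|\le Cu(x)$. Moreover,*
$$P\{x+cM_x\not\subset\operatorname{conv}(\eta_\lambda\cap V)\}\le Ce^{-c\lambda u(x)}.$$

(iii) *$F\asymp w(1)$.*

PROOF. (i) Since $\int_Vu=2^{-d}|V|^2$, we have $\max u>1$. By (3.1) and the Brunn–Minkowski inequality, $u^{1/d}$ is concave. Hence so is $\phi(s)=|\{u\ge s^d\}|^{1/d}$ on $[0,1]$. It follows that
$$w(s^d)\le d\phi(0)^{d-1}(\phi(0)-\phi(s))\le ds\,\phi(0)^{d-1}(\phi(0)-\phi(1))\le ds\,w(1).$$

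Now let $1<u(x)\le s$ and $a=1/(d2^ds)$. Choose $y\in\partial V$ with $y-x\in M_x$. Choose a linear function $l$ which attains its maximum over $V$ at $y$ and has $l(y-x)=1$. Consider the points
$$z=(1-a)y+a(x+e),\qquad e\in\tfrac12M_x.$$
They fill a set of volume at least $(a/2)^d$. By (3.1), (3.2) and the choice of $l$,
$$z-x\in M_x,\qquad (a/2)M_x\subset M_z\subset2M_x\cap\{|l|\le2a\}.$$
The central section of $2M_x$ is the largest among parallel sections, so $u(z)\le da\,2^du(x)\le1$.

Thus the pairs $(x,z)$ with $u(z)\le1$ and $x-z\in(2/a)M_z$ form a set of measure at least $(a/2)^d(w(s)-w(1))$. Integrating first in $x$, this measure is at most $(2/a)^dw(1)$.

(ii) By an affine map assume $x=0$ and $B\subset M_x\subset\sqrt d\,B$. The polar of $M_x$ is $\operatorname{conv}(V^\circ\cup-V^\circ)$, so $V^\circ$ has width at least $1/\sqrt d$ in every direction. By John's theorem it contains a ball $e+cB$. This says that $\langle e,y\rangle+c\|y\|\le1$ on $V$. Take $H=\{y:\langle e,y\rangle\ge0\}$, or any half-space through $0$ if $e=0$.

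For the second assertion, fix $d+1$ small disjoint balls in $B$ such that any choice of one point from each spans a simplex containing $cB$. It suffices that none of these balls be empty.

(iii) By (ii), $e^{-Cu}\le p_1\le Ce^{-cu}$. Integrate and use (i). □

Splitting $V$ into the sets $\{(j-1)t<u\le jt\}$, we obtain, for fixed $q\ge0$ and all $t\ge1$, $T\ge0$,
$$\int_{\{u>T\}}u^qe^{-cu/t}\,dx\le C_q\,t^{q+2d}e^{-cT/(2t)}F.\tag{3.4}$$

**LEMMA 2.** *The following hold uniformly in $V$, for large $n$ and $m$.*

(i) *$\nu_n\asymp n\mu(n)$.*

(ii) *$|\mu(\lambda m)/\mu(m)-1|\le C|\lambda-1|^{1/2}$ for $1/2\le\lambda\le2$.*

(iii) *$\mu(m/t)\le Ct^{2d}\mu(m)$ for $t\ge1$.*

(iv) *For every $a>0$ there is $q=q(a,d)\in(0,1)$ with $\mu((1+a)m)\le q\mu(m)$.*

PROOF. For (i), take $|V|=n$, so that $\nu_n=\int_VP\{x\notin V_{n-1}\}\,dx$. This is at least $(1-C/n)^{n-1}w(1)$ by Lemma 1(ii). It is at most $2F_{1/2}\le CF$, since a Poisson variable of mean $n/2$ is less than $n$ with probability at least $1/2$.

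For the other parts take $|V|=m$. Part (iii) follows from Lemma 1(ii) and (3.4).

If $1/2\le\lambda<\lambda'\le2$, thinning and Carathéodory's theorem give $0\le p_\lambda-p_{\lambda'}\le(d+1)(1-\lambda/\lambda')$. This difference is also at most $Ce^{-cu}$. Integrating the geometric mean of the two bounds proves (ii).

Finally, choose $\beta=\beta(d)>0$ with $w(\beta)\le F/2$. If $u(x)>\beta$, the hull of an independent process of intensity $a$ on $V$ contains $x$ with probability at least $c_a>0$, by the balls used in Lemma 1(ii). Hence $p_{1+a}(x)\le(1-c_a)p_1(x)$, and $F_{1+a}\le(1-c_a/2)F$. □

In particular, by (2.1), $F(V)\to\infty$ uniformly as $|V|\to\infty$.

### 3.2. Affine frames.

Let $\mathcal K(r,R)$ consist of the closed convex sets $K$, possibly unbounded, with
$$rB\subset K\cap(-K)\subset RB.$$
We measure distance by the supremum, over the unit sphere, of the difference of the gauges $\gamma_K(y)=\inf\{s>0:y\in sK\}$. By the Arzelà–Ascoli theorem, $\mathcal K(r,R)$ is compact. Put
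$$p(K)=P\{0\notin\operatorname{conv}(\eta\cap K)\},\qquad W=[-L,L]^d,\quad L\ge r.$$

**LEMMA 3.** *As $L\to\infty$, $p(K\cap W)\to p(K)$ uniformly on $\mathcal K(r,R)$. The function $p$ is continuous there.*

PROOF. Suppose that $0$ lies in $\operatorname{conv}(\eta\cap K)$ but not in $\operatorname{conv}(\eta\cap K\cap W)$. Some unit vector $e$ has negative inner product with every point of $\eta\cap K\cap W$, and some $y\in K\setminus W$ has $\langle e,y\rangle\ge0$. With $y'=Ly/\|y\|$, the tube
$$\tfrac12[0,y']+\tfrac r4e+\tfrac r4B$$
lies in $K\cap W$ and contains no point of $\eta$.

Moving the ends of its axis to an $(r/8)$-net, we find an empty tube of radius $r/8$ and length at least $L/4$. It belongs to a fixed family of at most $C(L/r)^{2d}$ tubes. The probability of this is at most $C(L/r)^{2d}\exp(-cr^{d-1}L)$.

Continuity follows because $|p(K\cap W)-p(K'\cap W)|\le|(K\triangle K')\cap W|$. □

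Fix $\varepsilon\in(0,1)$. Until the end of Section 4, constants may also depend on $\varepsilon$. By Lemma 1 and (3.4), there is a continuous $\psi:(0,\infty)\to[0,1]$ of compact support such that, for every $V$ with $|V|\ge2^d$,
$$\int_V(1-\psi(u(x)))\,p_1(x)\,dx\le\varepsilon F.\tag{3.5}$$

A *frame* is a map $g=(x,A):y\mapsto x+Ay$ with $A\in SL_d(\mathbb R)$. We give frames the measure $dg=dx\,dA$. Here $dA$ is Haar measure, normalized so that a set $\mathcal A$ has the Lebesgue measure of $\{sA:0<s\le1,\ A\in\mathcal A\}$ in $\mathbb R^{d\times d}$.

Fix a continuous, compactly supported $\chi\ge0$ on the positive definite matrices of determinant one, with $\int\chi(A^{-1}A^{-\top})\,dA=1$. If $M=K\cap(-K)$ is a convex body, let $\Sigma$ be $\int_Myy^\top dy$ rescaled to determinant one, and set
$$\varphi(K)=\chi(\Sigma)\psi(|M|).$$
Otherwise set $\varphi(K)=0$. Define $f=\varphi p$.

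A symmetric convex body is within constant factors of its ellipsoid of inertia. Hence $\varphi$ vanishes outside some $\mathcal K(r,R)$. Fix these $r$ and $R$ and write $\mathcal K=\mathcal K(r/2,2R)$. By Lemma 3, $f$ is uniformly continuous on $\mathcal K$.

For $K=g^{-1}V$ with $x\in\operatorname{int}V$, we have $M=A^{-1}M_x$ and $p(K)=p_1(x)$. The invariance of Haar measure and (3.5) give
$$\int\varphi(g^{-1}V)\,dA=\psi(u(x)),\qquad\Big|\int f(g^{-1}V)\,dg-F\Big|\le\varepsilon F.\tag{3.6}$$

For $T\ge1$ let
$$G_T=\{g:\ g(\tfrac r2B)\subset V,\ u(x)\le T\}.$$
If $g^{-1}V\in\mathcal K$, then $g\in G_{T_0}$, where $T_0=\max(1,|2RB|)$. Moreover,
$$\int I\{g(\tfrac r2B)\subset V\}\,dA\le Cu(x)^d,\qquad\int_{G_T}dg\le CT^{3d}F.\tag{3.7}$$
For the first bound we may assume, by invariance, that $M_x\subset Cu(x)^{1/d}B$. This forces $\|A\|\le Cu(x)^{1/d}$. The second bound follows from Lemma 1. The constants in (3.7) do not involve $L$.

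The next lemma controls the overlap of the windows $gW$.

**LEMMA 4.** *Let $\omega(z)=\int_{G_T}I\{z\in gW\}\,dg$. If $F\ge1$, then*
$$\int_V\omega(z)^2dz\le C_L\,T^{6d}F^{2-1/d^2}.$$

PROOF. Constants in this proof may depend on $L$. Put $\rho=F^{-1/d}$.

Let $g\in G_T$ and $z\in gW\cap V$ with $u(z)\ge\rho$. Then $z-x\in sM_x$ for $s=2\sqrt d\,L/r$. By (3.2) and (3.3),
$$x-z\in(1+s)M_x\subset C(T/u(z))M_z.$$
So $x$ is confined to a set of volume $CT^du(z)^{1-d}$, and (3.7) gives $\omega(z)\le CT^{2d}\rho^{1-d}$.

Next shrink the convex set $gW\cap V$ towards $x$ in the ratio $1-a$. By (3.1), every point of the image has $u\ge a^du(x)\ge ca^d$. Hence the part of $gW\cap V$ where $u<\rho$ has volume at most $C\rho^{1/d}$. On that part we use $\omega\le CT^{3d}F$. Altogether,
$$\int_V\omega^2=\int_{G_T}\int_{gW\cap V}\omega(z)\,dz\,dg\le CT^{3d}F\big(T^{2d}\rho^{1-d}+T^{3d}F\rho^{1/d}\big),$$
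which gives the result. □

We shall use the Poincaré inequality [Last and Penrose (2017), Theorem 18.7]. If $\xi$ is a Poisson process of intensity $\lambda$ on $V$ and $H(\xi)$ is square integrable, then
$$\operatorname{Var}H(\xi)\le\lambda\int_VE[H(\xi\cup\{z\})-H(\xi)]^2dz.\tag{3.8}$$

PROOF OF PROPOSITION 3.1. Let $H=|V\setminus\operatorname{conv}(\eta\cap V)|$, so that $EH=F$, and let
$$H'=\int\varphi(g^{-1}V)\,I\{x\notin\operatorname{conv}(\eta\cap V\cap gW)\}\,dg.$$
By (3.5)–(3.7) and Lemma 3, for $L$ large,
$$E|H-H'|\le\varepsilon F+CF\sup_{K\in\mathcal K}|p(K\cap W)-p(K)|\le2\varepsilon F.$$
Adding a point $z$ changes $H'$ by at most $C\omega(z)$, with $T=T_0$. So (3.8) and Lemma 4 give
$$E|H-F|\le4\varepsilon F+C_LF^{1-1/(2d^2)}.$$
Since $\varepsilon$ is arbitrary and $F\to\infty$, the proposition holds for Poisson sample sizes.

Poisson variables with means $m\pm m^{2/3}$ lie on either side of $m$ with probability tending to one. Monotonicity of $D_m$ and Lemma 2(ii) complete the proof. □

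## 4. Constructing the predictor.

### 4.1. A polynomial approximation.

Tile $W$ by closed cubes $Q_1,\dots,Q_k$ of side $h$. For $b\in\{0,1\}^k$, let $K_b$ be the convex hull of the cubes with $b_i=1$. Define the multilinear polynomial
$$\Lambda(\theta)=\sum_{b\in\{0,1\}^k}f(K_b)\prod_{i:b_i=1}\theta_i\prod_{i:b_i=0}(1-\theta_i).\tag{4.1}$$
Call $b$ *compatible* with a closed convex set $K$ if $Q_i$ meets $K$ whenever $b_i=1$, and $Q_i\not\subset\operatorname{int}K$ whenever $b_i=0$.

**LEMMA 5.** *Given $\varepsilon'>0$, one can choose $L$ and $h$ so that, whenever $b$ is compatible with $K$, we have $|f(K_b)-f(K)|\le\varepsilon'$, and $f(K_b)=f(K)=0$ unless $K\in\mathcal K$.*

PROOF. Let $\beta=\sqrt d\,h\le r/8$ and $K'=K\cap W$. Compatibility implies that $K_b\subset K'+\beta B$. It also implies that $K_b$ contains every $y\in W$ with $y+2\beta B\subset K$.

Suppose that $f(K)$ or $f(K_b)$ is nonzero. One of the two sets then belongs to $\mathcal K(r,R)$, and in either case $K'\supset(r/2)B$. With $a=4\beta/r$ it follows that
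$$(1-a)K'\subset K_b\subset(1+a)K'.$$
Since $\gamma_{K'}=\max(\gamma_K,\gamma_W)$, the distance between $K$ and $K_b$ is at most $1/L+4a/r$. When this is small enough, both sets lie in $\mathcal K$, where $f$ is uniformly continuous. □

Put $\theta_i(g)=h^{-d}|gQ_i\cap V|$. At $\theta=\theta(g)$ the products in (4.1) form a probability distribution on the vectors compatible with $g^{-1}V$. Thus $\Lambda(\theta(g))$ is within $\varepsilon'$ of $f(g^{-1}V)$, and both vanish outside $G_{T_0}$. By (3.6) and (3.7) we can fix $\varepsilon'$, and then $L$ and $h$, so that
$$F^*=\int\Lambda(\theta(g))\,dg\quad\text{satisfies}\quad|F^*-F|\le2\varepsilon F.\tag{4.2}$$
From now on $L$, $h$ and $k$ depend only on $\varepsilon$ and $d$.

### 4.2. Known intensity.

Suppose that we observe a Poisson process $\xi$ on $V$ of known intensity $1/t$, where $t\ge1$. Let $\hat V=\operatorname{conv}\xi$. In each cell we use the estimator of Baldin and Reiß (2016) and Last and Molchanov (2022), which adds a vertex count to the covered volume:
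$$\hat\theta_i(g)=h^{-d}\big(|gQ_i\cap\hat V|+t\,\#\{\text{vertices of }\hat V\text{ in }gQ_i\}\big).$$
Our estimator of $F$ is
$$\hat F=\int Y_g\,dg,\qquad Y_g=\Lambda(\hat\theta(g)).\tag{4.3}$$
Note that $\hat\theta_i=1$ for a cell interior to $\hat V$ and $\hat\theta_i=0$ for a cell disjoint from $\hat V$. So only vectors compatible with $g^{-1}\hat V$ contribute to $Y_g$. By Lemma 5,
$$Y_g=0\quad\text{unless}\quad g^{-1}\hat V\in\mathcal K.\tag{4.4}$$
In view of (3.7), the integral (4.3) converges.

**PROPOSITION 4.1.** *There is $\delta_0=\delta_0(\varepsilon,d)>0$ such that, if $|V|\ge2^d$ and $1\le t\le F^{\delta_0}$, then*
$$P\{|\hat F-F|>4\varepsilon F\}\le CF^{-1/(2d^2)}.$$

PROOF. We may assume that $F$ is large. Put
$$T=tF^{1/(24d^3)},\qquad\delta_0=\frac1{4d^2(2k+6d)}.$$
Let $Z_g$ be the value of $\Lambda$ at the normalized counts $th^{-d}\#(\xi\cap gQ_i)$. These counts are independent and $\Lambda$ is multilinear, so $EZ_g=\Lambda(\theta(g))$.

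Given $\hat V$, the points of $\xi$ other than the vertices form a Poisson process of intensity $1/t$ on $\hat V$ [Last and Molchanov (2022), Theorem 3.2]. Multilinearity therefore also gives $Y_g=E(Z_g\mid\hat V)$.

Each count $\#(\xi\cap gQ_i)$ has mean at most $h^d$. Hence $EY_g^2\le EZ_g^2\le Ct^{2k}$, and adding a point $z$ changes $Z_g$ by at most $Ct^kI\{z\in gW\}$ in $L^2$.

The variable $\int_{G_T}Y_g\,dg$ has mean $F^*$. Conditioning reduces variance, so (3.8), Minkowski's inequality and Lemma 4 yield
$$\operatorname{Var}\int_{G_T}Y_g\,dg\le\operatorname{Var}\int_{G_T}Z_g\,dg\le Ct^{2k}T^{6d}F^{2-1/d^2}\le CF^{2-1/(2d^2)}.$$

Now let $g\notin G_T$ and $Y_g\ne0$. By (4.4), $g(\frac r2B)\subset V$, so $u(x)>T$. Also by (4.4), the Macbeath region of $x$ in $\hat V$ has volume at most $T_0$. Since $T$ is large, $x+cM_x\not\subset\hat V$. Lemma 1(ii), the Cauchy–Schwarz inequality, (3.7) and (3.4) give
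$$E\int_{G_T^c}|Y_g|\,dg\le Ct^k\int_{\{u>T\}}u^de^{-cu/t}dx\le Ct^{k+3d}e^{-cT/t}F\le C.$$
The proposition follows from (4.2) and the inequalities of Chebyshev and Markov. □

### 4.3. Fixed sample size.

We need a preliminary estimate of $|V|$. For a Poisson sample with $N$ points, of which $N_\circ$ are interior to the hull $\hat V$, let
$$\hat v=|\hat V|(N+1)/(N_\circ+1).$$
Baldin and Reiß (2016, Theorems 3.2 and 4.5) show that, uniformly in $V$,
$$E(\hat v/|V|-1)^2=O\big((EN)^{-(d+3)/(d+1)}\big).\tag{4.5}$$

PROOF OF THEOREM 2.1. Take two consecutive blocks from $X_1,X_2,\dots$, whose sizes are independent Poisson variables of mean $n/3$. Compute $\hat v$ from the first block. Dilate the second by the factor $(m/\hat v)^{1/d}$, compute (4.3) from it with $t=3m/n$, and put
$$\hat D_{n,m}=\hat F/m.$$
If the blocks need more than $n$ observations, or if $\hat v=0$, put $\hat D_{n,m}=1$. This has probability $o(1)$.

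By (4.5), $n|V|/(3\hat v)-n/3=o_P(\sqrt n)$. Poisson laws with means $n/3$ and $n/3+o(\sqrt n)$ are within $o(1)$ in total variation. Given $\hat v$, we may therefore replace the second block by a Poisson process of intensity $n/(3\hat v)$ on $V$. We may also assume $|\hat v/|V|-1|\le n^{-1/2}$. The exceptional event has probability $o(1)$ uniformly in $V$, and it does not depend on $m$.

After dilation this process has intensity $1/t$ on a body of volume $m'=m|V|/\hat v$. For that body $F=m'\mu(m')$, which is $(1+o(1))m\mu(m)$ by Lemma 2(ii).

Let $\delta=\min(1/(4d),\delta_0/3)$ and $n\le m\le n\nu_n^\delta$. By Lemma 2(i) and (iii),
$$F\ge c(n/m)^{2d}\nu_n\ge c\nu_n^{1/2}.$$
Hence $t\le F^{\delta_0}$ for large $n$. By Proposition 4.1,
$$P\{|\hat D_{n,m}/\mu(m)-1|>5\varepsilon,\ \text{no exceptional event}\}\le C\nu_n^{-1/(4d^2)}.\tag{4.6}$$
Since $\varepsilon$ was arbitrary, the theorem follows from (2.1) and Proposition 3.1. □

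## 5. The limit of prediction.

We shall hide a parity in each of many groups of $k$ small caps. As is well known, any $k-1$ of $k$ random bits carry no information about their parity. The geometric part of the argument is to show that the parity nevertheless affects the missed volume. The reason is that a tight group of caps acts almost like a single point, which is present as soon as one retained cap is occupied.

The letters $k$, $t$ and $R$ now take new meanings. Unmarked constants again depend only on $d$, and all limits are uniform in $\kappa$ and $m$ as $n\to\infty$.

### 5.1. The bodies.

Let $t=m/n\ge\kappa^\delta$, fix an integer $k\ge2+1/\delta$, and put
$$\ell=c_1\kappa^{1/(d-1)}t^{1/(d+1)}.$$
By (2.3), for $c_1=c_1(d)$ small,
$$d2^{d-1}\ell^{d+1}\le m,\qquad\ell\ge c\log m.\tag{5.1}$$
Let $\Pi=\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:z\ge\|y\|^2\}$. Call $z$ the *height* of a point and $z-\|y\|^2$ its *depth*. By (5.1) we can choose $z_0\ge d\ell^2$ so that
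$$U=\Pi\cap\big([-\ell,\ell]^{d-1}\times[0,z_0]\big)$$
has volume $m$.

The cap
$$\operatorname{Cap}(a,s)=\Pi\cap\{z<2\langle a,y\rangle-\|a\|^2+s^2\}$$
has volume $cs^{d+1}$. Its points have $\|y-a\|<s$ and depth less than $s^2$. It lies in $U$ if $a\in[-\ell/2,\ell/2]^{d-1}$ and $s\le\ell/2$.

Let $0<\sigma\le1/(6k)$. To each integer point $a$ of $[-\ell/2,\ell/2]^{d-1}$ attach the group of caps
$$\operatorname{Cap}(a+2i\sigma e_1,\sigma),\qquad i=1,\dots,k.$$
There are $J\asymp\ell^{d-1}$ groups. The caps are disjoint and have a common volume $v$. Assign a bit to each cap, and let $U_b$ be the convex body obtained from $U$ by removing the caps with bit $0$. Then $|U_b|=m(1+o(1))$.

We claim that, for large $n$ and all $b$,
$$\nu_n(U_b)\asymp\kappa,\qquad F(U_b)\le C_1J.\tag{5.2}$$
Cut $U_b$ at height $d\ell^2$ into a convex body and a box. Every vertex of the hull of a sample is a vertex of the hull of the points in its own piece. The lower piece receives on average at most $C\kappa^{(d+1)/(d-1)}$ of the $n$ points. Hence (2.1) and Jensen's inequality give $\nu_n\le C\kappa+C(\log n)^{d-1}\le C\kappa$.

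By the Poisson form of Efron's identity, $F(U_b)$ is the expected number of vertices of $\operatorname{conv}(\eta\cap U_b)$. The same argument bounds it by $C\ell^{d-1}+C(\log m)^{d-1}\le C_1J$.

Finally, $U$ contains at least $c\kappa$ disjoint caps with $s=t^{1/(d+1)}$, each meeting $U_b$ in volume at least $ct$. Each contains one of the $n$ points, and hence a vertex, with probability at least $c$. This proves (5.2).

### 5.2. The effect of a parity.

Fix one group and all bits outside it. For $S\subset\{1,\dots,k\}$, let $U_S$ be the body which retains exactly the caps of this group indexed by $S$.

**LEMMA 6.** *One can choose $\sigma$ and $c_2>0$, depending only on $d$ and $k$, so that for large $n$, every group and every choice of the other bits,*
$$\sum_S(-1)^{\#S}F(U_S)\ge c_2.$$

PROOF. The map $(y,z)\mapsto(y-a,\ z-2\langle a,y\rangle+\|a\|^2)$ preserves volume, depth and $\Pi$. We apply it to move the group to $a=0$. Write $\Pi_R=\Pi\cap\{z\le R\}$. Then $\Pi_R\subset U$ for $R\le\ell^2/4$, and the group lies in $\Pi_1\cap6k\sigma B$.

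Let $\zeta=\eta\cap U_\varnothing$, and let $\eta_S$ consist of the points of $\eta$ in the caps indexed by $S$. For a finite set $Z$ put
$$\Gamma(Z)=|\operatorname{conv}(\zeta\cup Z)\setminus\operatorname{conv}\zeta|.$$
Then
$$F(U_S)=|U_\varnothing|+v\,\#S-E|\operatorname{conv}\zeta|-E\Gamma(\eta_S).$$
Since $k\ge2$, only the last term survives the alternating sum.

The sum $-\sum_S(-1)^{\#S}\Gamma(\eta_S)$ vanishes if one of the $k$ caps is empty. Otherwise it is at least $\Gamma(\{0\})-2^k\Delta$, where
$$\Delta=\sup\big\{|\Gamma(Z)-\Gamma(\{0\})|:\ \varnothing\ne Z\subset\Pi_1\cap6k\sigma B,\ Z\text{ finite}\big\}.$$
Here we used $\Gamma(\varnothing)=0$ and $\sum_{S\ne\varnothing}(-1)^{\#S}=-1$. The points in the caps are independent of $\zeta$, so
$$\sum_S(-1)^{\#S}F(U_S)\ge(1-e^{-v})^k\big(E\Gamma(\{0\})-2^kE\Delta\big).\tag{5.3}$$

Fix $d+1$ small disjoint balls near the point $(0,3)$ such that any choice of one point from each spans a simplex containing a fixed ball $B_0$. With probability at least $c$, the process $\eta$ meets all of them and misses $\Pi_1$. In that case $\Gamma(\{0\})\ge|\operatorname{conv}(B_0\cup\{0\})\cap\Pi_1|$. Thus $E\Gamma(\{0\})\ge c_3(d)>0$.

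It remains to make $E\Delta$ small. Let $\rho$ be the supremum of the heights in $\operatorname{conv}(\zeta\cup\Pi_1)\setminus\operatorname{conv}\zeta$. Suppose that $\rho>R$, where $2\le R\le\ell^2/4$. By separation, some half-space missing $\zeta$ contains a point of this set of height greater than $R$. It must then meet $\Pi_1$, and so it also contains a point of $\Pi$ of height exactly $R$.

Rescale by $(y,z)\mapsto(y/\sqrt R,z/R)$. The half-space now contains two points of $\Pi$, of heights at most $1/2$ and exactly $1$. By strict convexity their midpoint lies in a fixed compact subset of $\operatorname{int}\Pi_1$. The half-space therefore contains one of a fixed finite family of closed balls in $\operatorname{int}\Pi_1$.

Before rescaling, these balls are ellipsoids in $\Pi_R$ of volume at least $cR^{(d+1)/2}$, whose points have depth at least $cR$. For small $\sigma$ they avoid all the small caps, so one of them contains no point of $\eta$. Consequently
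$$P\{\rho>R\}\le C\exp(-cR^{(d+1)/2}),\qquad2\le R\le\ell^2/4.\tag{5.4}$$

We always have $\Delta\le\min(m,C\rho^{(d+1)/2})$. If $\rho\le R$, the sets $\operatorname{conv}(\zeta\cup Z)$ and $\operatorname{conv}(\zeta\cup\{0\})$ agree outside $\Pi_R$. Their Hausdorff distance is at most $6k\sigma\le1$. Steiner's formula, applied within a ball containing $\Pi_R+B$, then gives $\Delta\le C_Rk\sigma$. By (5.4),
$$E\Delta\le C_Rk\sigma+Ce^{-cR}+Cm\exp(-c\ell^{d+1}).$$
The last term tends to zero by (5.1). Choose $R$ large and then $\sigma$ small, so that $2^kE\Delta\le c_3/2$ for large $n$. The lemma follows from (5.3). □

PROOF OF THEOREM 2.2. By (5.2), every $U_b$ belongs to $\mathcal V_n(\kappa)$. Define two priors on $b$, under both of which the groups are independent. Under $\pi_0$ each group is uniform on the vectors of even parity, and under $\pi_1$ on those of odd parity. Changing the parity of one group at a time and using Lemma 6, we get
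$$E_{\pi_0}F(U_b)-E_{\pi_1}F(U_b)\ge2^{1-k}c_2J.\tag{5.5}$$

To generate the sample, take a Poisson process $\xi$ of intensity $2/t$ on $U$, independent of $b$. With probability $1-o(1)$ it has at least $n$ points in $U_b$. Selecting $n$ of them in random order then gives independent uniform points.

Given $\xi$, the set $\xi\cap U_b$ depends only on the bits of the caps hit by $\xi$. These bits have the same law under both priors, unless all $k$ caps of some group are hit. The probability of that event is at most
$$J(2v/t)^k\le C_k\kappa t^{1-k}\le C_k\kappa^{-\delta}\to0.$$
So the two marginal laws of $(X_1,\dots,X_n)$ are within $o(1)$ in total variation.

Suppose that a predictor satisfies (2.2) for every $U_b$, and let $\tilde F$ be $m\hat D_{n,m}$ truncated to $[0,C_1J]$. By Proposition 3.1 and Lemma 2(ii), $mD_m/F(U_b)\to1$ in probability, uniformly in $b$. Hence
$$E|\tilde F-F(U_b)|\le(2\varepsilon+o(1))C_1J.$$
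The means of $\tilde F$ under the two priors differ by $o(J)$. This contradicts (5.5) for large $n$ if $4\varepsilon C_1<2^{1-k}c_2$. □

## 6. Extending the prediction to the required sample size.

Having seen $n$ points, we may wish to know the total number
$$\tau_\alpha=\min\{m\ge n:D_m\le\alpha\}$$
needed to cover a fraction $1-\alpha$ of the body. The fraction missed at present is of order $\nu_n/n$. The following result allows it to be reduced by a power of $\nu_n$.

**THEOREM 6.1.** *For every $\varepsilon>0$ there are $\delta'>0$, $n_0$ and predictors $\hat\tau_{n,\alpha}$ such that*
$$P\{|\hat\tau_{n,\alpha}/\tau_\alpha-1|>\varepsilon\}\le\varepsilon$$
*for every convex body $V\subset\mathbb R^d$, every $n\ge n_0$ and every $\alpha\ge\nu_n(V)^{1-\delta'}/n$.*

PROOF. Choose $a>0$ with $(1+3a)^3\le1+\varepsilon$, and take $q$ from Lemma 2(iv). Put $m_j=\lceil n(1+2a)^j\rceil$ for $j\ge0$. For large $n$ we have $1+a\le m_{j+1}/m_j\le1+3a$, and so $\mu(m_{j+1})\le q\mu(m_j)$.

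Use the predictors of Section 4.3, with the same two blocks for all $m$, and with the tolerance in (4.6) equal to $(1-q)/2$. Let $\delta$ be the corresponding exponent. Define $\hat\tau_{n,\alpha}$ as the first $m_j$ with $\hat D_{n,m_j}\le\alpha$, or as $n$ if there is none.

Let $j^*$ be the first index with $\mu(m_j)\le\alpha$. Since $\mu(m_j)\le Cq^j\nu_n/n$, we have $j^*\le C_a(1+\delta'\log\nu_n)$. Thus $m_{j^*+1}\le n\nu_n^\delta$ if $\delta'$ is small and $n$ is large.

By (4.6) and a union bound, with probability tending to one,
$$|\hat D_{n,m_j}/\mu(m_j)-1|\le(1-q)/2\qquad\text{for all }j\le j^*+1.$$
By Proposition 3.1 the same holds for $D_{m_j}$ at $j=j^*+1$ and, if $j^*\ge2$, at $j=j^*-2$.

Now $\mu(m_j)>\alpha/q$ for $j\le j^*-2$, while $\mu(m_{j^*+1})\le q\alpha$. Both $\hat\tau_{n,\alpha}$ and $\tau_\alpha$ therefore lie between $m_{\max(j^*-2,0)}$ and $m_{j^*+1}$. The ratio of these two numbers is at most $1+\varepsilon$. □

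## REFERENCES

BALDIN, N. and REIß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.* **126** 3716–3732.

BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

CHATTERJEE, S., DIACONIS, P. and HOLMES, S. (2025). Estimating the size of a set using cascading exclusion. arXiv:2508.05901.

EFRON, B. (1965). The convex hull of a random set of points. *Biometrika* **52** 331–343.

EFRON, B. and THISTED, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika* **63** 435–447.

ERIKSSON, E. (2026). The unseen species problem revisited. arXiv:2602.08769.

GOOD, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* **40** 237–264.

GOOD, I. J. and TOULMIN, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43** 45–63.

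LAST, G. and MOLCHANOV, I. (2022). Poisson hulls. arXiv:2212.02150.

LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process.* Cambridge Univ. Press.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

LO, S.-H. (1992). From the species problem to a general coverage problem via a new interpretation. *Ann. Statist.* **20** 1094–1109.

ORLITSKY, A., SURESH, A. T. and WU, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113** 13283–13288.

PAFIS, M. (2026). Random polytopes under wet-part doubling. arXiv:2612.01179.

PARDON, J. (2011). Central limit theorems for random polygons in an arbitrary convex set. *Ann. Probab.* **39** 881–903.

SCHÜTT, C. (1994). Random polytopes and affine surface area. *Math. Nachr.* **170** 227–249.

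VALIANT, G. and VALIANT, P. (2016). Instance optimal learning of discrete distributions. In *Proc. 48th ACM Symposium on Theory of Computing* 142–155.

VU, V. H. (2005). Sharp concentration of random polytopes. *Geom. Funct. Anal.* **15** 1284–1318.
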